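# EXPLICIT UNIVERSAL SENSING MATRICES FOR LONG BLOCKS VIA A DETERMINISTIC MATRIX CHERNOFF INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove a deterministic matrix Chernoff inequality. Independent samples are replaced by explicit orthonormal bases of a large auxiliary space, and one list of bases serves all matrix functions with a given size and a given bound. We apply it to signals with $l$ blocks of length $d\ge 2^{(\log 2l)^C}$, where $C$ is a large absolute constant. We first construct a block diagonal matrix with $O_\delta(\mu Kd)$ rows whose block restricted isometry constant of order $K$ is at most $\delta$ simultaneously in every orthonormal basis of $\mathbb R^l$ with coherence at most $\mu$. We then construct a matrix with $O_\delta(Kd)$ rows which is a restricted isometry on all $l\times d$ matrices of rank at most $K$. Both orders are optimal for fixed $\delta$. For polynomially long blocks, $d\ge l^{C(\epsilon)}$, the same holds with an extra factor $l^\epsilon$ in the number of rows. We finally deduce stable recovery by the BOMP and BOMMP algorithms.

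## 1. Introduction

Consider the linear model
$$y=\Phi x+e,\tag{1}$$
where $\Phi\in\mathbb R^{m\times ld}$ and the signal $x$ consists of blocks $x[1],\dots,x[l]\in\mathbb R^d$. We identify $x$ with the $l\times d$ matrix whose rows are these blocks, so that we may speak of its rank and its column space. The signal is block $K$-sparse if at most $K$ blocks are nonzero. The block restricted isometry constant (RIC) $\delta_K$ is the least $\delta$ for which all such signals obey
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2.\tag{2}$$
The block restricted orthogonality constant (ROC) $\theta_{K,K'}$ is the maximum of $|\langle\Phi x,\Phi\tilde x\rangle|$ over unit block $K$-sparse $x$ and unit block $K'$-sparse $\tilde x$ with disjoint block supports. By polarization, $\theta_{K,K'}\le\delta_{K+K'}$.

Recovery guarantees are usually expressed through these constants. Eldar and Mishali [13] treated mixed norm minimization. Chen and Ge [9] proved that $\delta_K+\sqrt K\theta_{K,1}<1$ is a sharp condition for block orthogonal matching pursuit (BOMP) with $K$ iterations, and gave a related condition for block orthogonal multi-matching pursuit (BOMMP).

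To use such guarantees, one needs matrices whose constants are known to be small. For $d\ge\log l$, Gaussian matrices with $O_\delta(Kd)$ rows satisfy (2) with high probability. Deterministic arguments based on block coherence need of the order of $K^2d$ rows when $l$ is large [7, 12]. The Kronecker product of $I_d$ with the matrices of Bourgain et al. [5] does slightly better, and the recent matrices of Kümmerle and Mixon [22] give $K^{3/2+o(1)}d$ rows in their range of parameters. Iverson and Miller [21] computed the block RIC of certain ensembles exactly and improved the coherence estimate by a constant factor.

Random matrices have two further advantages. The first is universality. For $d\ge l$, a Gaussian matrix with $O_\delta(Kd)$ rows satisfies (2) for all $x$ of rank at most $K$ [8], that is, for signals which are block $K$-sparse in any basis of $\mathbb R^l$. Deterministic restricted isometries for low rank matrices are discussed as an open problem in [15]. The second is that the matrix may be block diagonal, so that each block is compressed by its own sensor without communication. This requires incoherence and was studied for random matrices in [11, 26].

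The aim of this paper is to obtain both advantages deterministically, with the optimal order of rows, when the blocks are long.

Logarithms are to base 2, $[l]=\{1,\dots,l\}$, and $\mathbb E$ denotes a uniform average. We write $M_k$ for the complex $k\times k$ matrices, $\|\cdot\|$ for the operator norm, $\le$ for the semidefinite order, and a prime for the transpose of a real matrix. The constant $C$ may change from line to line and is absolute unless stated otherwise. An object is *explicit* if a deterministic algorithm computes its entries to $j$ binary digits in time polynomial in $j$ and in the stated bound on its size.

### 1.1. Universal sensing matrices

Call a subspace $V\subseteq\mathbb R^l$ *$A$-flat* if its orthogonal projection satisfies $\|P_Ve_i\|_2^2\le A/l$ for every $i$. Let $0<\epsilon,\delta\le 1/2$ and $d\ge l^{\epsilon^{-C}}$. We construct two explicit matrices.

- A block diagonal matrix with at most $\delta^{-C}l^\epsilon Ad$ rows satisfies (2) for every $x$ with an $A$-flat column space (Theorem 4.1).
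- A matrix with at most $\delta^{-C}l^\epsilon Kd$ rows satisfies (2) for every $x$ of rank at most $K$ (Theorem 4.2).

The choice $\epsilon=1/\log(2l)$ gives $l^\epsilon\le2$ and the optimal orders stated in the abstract.

### 1.2. Sampling by labelled bases

Let $f:[l]\to M_k$ satisfy $0\le f\le AI$ and $\bar f:=\mathbb E_sf(s)\le I$. The matrix Chernoff inequality [1, 27] says that $O(\delta^{-2}A\log 2k)$ independent samples approximate $\bar f$ within $\delta$ with high probability. If $A\ge2$, no fixed list of at most $l/2$ points works for all $f$, since $f$ may vanish on the list. We therefore enlarge the notion of a sample.

For a finite set $\Sigma$, a *$\Sigma$-labelled basis* $E$ of $\mathbb C^D$ is an orthonormal basis in which each vector $v$ carries a label $s(v)\in\Sigma$. For $f:\Sigma\to M_k$, put
$$f[E]=\sum_{v\in E}f(s(v))\otimes vv^*\in M_{kD}.$$
The map $f\mapsto f[E]$ is linear and preserves the semidefinite order. For $D=1$ it is evaluation at a point. Our main result, Theorem 3.3, gives $M\le\delta^{-C}l^\epsilon A$ explicit labelled bases such that $M^{-1}\sum_tf[E_t]$ is within $\delta$ of $\bar f\otimes I$ for all $f$ as above, with $D\le(kl)^{\epsilon^{-C}}$ and $l$ a power of two.

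We use two ways of forming labelled bases. First, let $G$ be $\Omega$-labelled, and let $E_\omega$ $(\omega\in\Omega)$ be $\Sigma$-labelled bases of a common space. Their *composition* $E$ consists of the vectors $v\otimes u$ with $u\in G$ and $v\in E_{s(u)}$, labelled by $s(v)$. Then
$$f[E]=g[G],\qquad\text{where } g(\omega)=f[E_\omega].\tag{3}$$

Second, let $|\Sigma|$ be a power of two. We always identify such a set with a vector space over $\mathbb F_2$. Given unitaries $V=(V_s)_{s\in\Sigma}$ of a common size, let $E(V)$ consist of the vectors $|\Sigma|^{-1/2}\sum_s(-1)^{\omega\cdot s}e_s\otimes V_se_i$, with label $\omega$. Writing $\hat f(s)=\mathbb E_\omega(-1)^{\omega\cdot s}f(\omega)$, we have
$$f[E(V)]=\sum_{s,s'}\hat f(s+s')\otimes e_se_{s'}^*\otimes V_sV_{s'}^*.\tag{4}$$
We also use (4) for unitaries on an infinite dimensional space.

Section 2 contains the lemmas, which lead to an uncertainty relation for labelled bases. The Chernoff inequality is proved in Section 3. Section 4 gives the sensing matrices and the recovery guarantee, and Section 5 compares the results with earlier work.

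## 2. The main lemmas

We begin with four known results. Let $F_n$ be the free group on $n$ generators and $\lambda$ its left regular representation.

**Lemma 2.1.**

1. *(Gross and Eisert [17]) There is $\lambda_0<1$ such that, for every odd prime $D$, there are explicit unitaries $U_1,\dots,U_8\in M_D$ with $\|\mathbb E_iU_iXU_i^*\|_F\le\lambda_0\|X\|_F$ whenever $\operatorname{tr}X=0$.*
2. *(Haagerup and Pisier [18]) If the elements $g_s$ freely generate a subgroup of $F_n$ and $a_s\in M_k$, then*
$$\Big\|\sum_sa_s\otimes\lambda(g_s)\Big\|\le2\max\Big\{\Big\|\sum_sa_s^*a_s\Big\|,\Big\|\sum_sa_sa_s^*\Big\|\Big\}^{1/2}.$$
3. *(Bourgain, Katz and Tao [6]) For $0<\alpha<2$ there are $\beta,C_\alpha>0$ such that, for every prime $p$, a set of at most $p^\alpha$ points and a set of at most $p^\alpha$ lines in $\mathbb F_p^2$ have at most $C_\alpha p^{3\alpha/2-\beta}$ incidences.*
4. *(Alon, Goldreich, Håstad and Peralta [2]) For $j\ge1$ and a power of two $h$, there is an explicit list of $h^2$ vectors in $\{\pm1\}^j$ on which every nonempty product of distinct coordinates has mean at most $j/h$ in absolute value.*

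The next lemma reduces a sum over bases to pairs of bases.

**Lemma 2.2.** *Let $|\Sigma|$ be a power of two, and let $f_1,\dots,f_R:\Sigma\to M_k$ satisfy $0\le f_t\le I$ and $\bar f_t\le\nu I$. There are $a_s^{tu}\in M_{k|\Sigma|}$ with*
$$\|a_s^{tu}\|\le\nu,\qquad\sum_s(a_s^{tu})^*a_s^{tu}\le\nu I,\qquad\sum_sa_s^{tu}(a_s^{tu})^*\le\nu I,$$
*such that all families $V_t=(V_{t,s})_{s\in\Sigma}$ of unitaries on a common Hilbert space satisfy*
$$\Big\|\sum_tf_t[E(V_t)]\Big\|\le1+R\max_{t\ne u}\Big\|\sum_sa_s^{tu}\otimes V_{t,s}^*V_{u,s}\Big\|.$$

*Proof.* Let $h_\omega=|\Sigma|^{-1/2}\sum_s(-1)^{\omega\cdot s}e_s$, and set
$$B_t=\sum_\omega f_t(\omega)^{1/2}\otimes h_\omega h_\omega^*,\qquad P_s=I\otimes e_se_s^*,\qquad a_s^{tu}=B_tP_sB_u.$$
The three bounds follow from $\|B_t\|\le1$ and $P_sB_t^2P_s=\bar f_t\otimes e_se_s^*\le\nu P_s$.

With the unitary $U_t=\sum_sP_s\otimes V_{t,s}$, the positive square root of $f_t[E(V_t)]$ is $H_t=U_t(B_t\otimes I)U_t^*$. Hence
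$$\|H_tH_u\|=\Big\|\sum_sa_s^{tu}\otimes V_{t,s}^*V_{u,s}\Big\|.$$
Finally, $\sum_tH_t^2$ has the same norm as the block matrix $(H_tH_u)_{t,u}$, and this norm is at most $\max_t\sum_u\|H_tH_u\|$. $\square$

**Lemma 2.3.** *There is an absolute integer $c\ge1$ with the following property. For $k\ge1$ and a power of two $q\ge2$, let $\mathbb F$ be the field with $q^c$ elements. There are explicit unitaries $V_a\in M_D$ $(a\in\mathbb F)$, with $D\le4kq^2$, such that*
$$\|\mathbb E_{a,b}\,x_{ab}\otimes V_a^*V_b\|\le1/q$$
*for all $x_{ab}\in M_k$ of norm at most one.*

*Proof.* Take a prime $D\in[2kq^2,4kq^2]$ and an integer $h$ with $\lambda_0^h\le1/4$. Let the $V_a$ be all products of $h\log q$ unitaries from Lemma 2.1 (1), so that $c=3h$. The map $\mathcal E(X)=\mathbb E_aV_aXV_a^*$ fixes $I$ and contracts traceless matrices by a factor $q^{-2}$ in the Frobenius norm.

Identify unit vectors $\xi,\zeta\in\mathbb C^k\otimes\mathbb C^D$ with $D\times k$ matrices $X,Y$. The matrices $\rho=(XX^*)^{1/2}$ and $\sigma=(YY^*)^{1/2}$ have Frobenius norm one and trace at most $\sqrt k$. For a unitary $W$ and $\|x\|\le1$, polar decomposition and Hölder's inequality with Schatten exponents $4,2,4$ give
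$$|\langle\zeta,(x\otimes W)\xi\rangle|\le\|Y^*WX\|_{S_1}\le\|\sigma W\rho\|_{S_1}\le\|\sigma^{1/2}W\rho^{1/2}\|_F=\operatorname{tr}(\sigma W\rho W^*)^{1/2}.$$
For $W=V_a^*V_b$, the mean of the last trace is
$$\operatorname{tr}\big(\mathcal E(\sigma)\mathcal E(\rho)\big)\le k/D+q^{-4}\le q^{-2}.$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

From now on, $\kappa=6c$, and $\Omega_q$ is a set with $q^\kappa$ elements. The next lemma is an uncertainty relation for functions with a very small mean.

**Lemma 2.4.** *For $k\ge1$ and a power of two $q\ge2$, there are explicit $\Omega_q$-labelled bases $E_1,\dots,E_q$ of a space of dimension at most $kq^C$ such that*
$$\Big\|\sum_tg_t[E_t]\Big\|\le1+1/q$$
*whenever $g_t:\Omega_q\to M_k$ satisfy $0\le g_t\le I$ and $\sum_\omega g_t(\omega)\le qI$.*

*Proof.* Apply Lemma 2.3 with $q^3$ and $kq^\kappa$ in place of $q$ and $k$, and identify $\Omega_q$ with $\mathbb F^2$. Choose distinct $\tau_1,\dots,\tau_q\in\mathbb F$, put $V_{t,s}=V_{s_1+\tau_ts_2}$, and let $E_t=E((V_{t,s})_s)$.

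For $t\ne u$, the map $s\mapsto(s_1+\tau_ts_2,\,s_1+\tau_us_2)$ is a bijection of $\mathbb F^2$. In Lemma 2.2 we have $\nu=q/|\Omega_q|$. Each norm in the maximum is therefore at most $q\cdot q^{-3}$. $\square$

To treat larger means we combine several labels. Call a nonempty set of words $\mathcal T\subseteq\Omega_q^J$ a *$q$-tree* if every proper prefix of a word of $\mathcal T$, including the empty one, has at least $q$ one-letter extensions that are again prefixes of words of $\mathcal T$.

The following lemma is a set version of the deterministic condensers for Chor–Goldreich sources in [10, 16]. We give a direct proof with the point-line map used by Zuckerman [32].

**Lemma 2.5.** *For $0<\rho<1$ there are integers $J,a$ and a constant $C_\rho$ with the following property. For every sufficiently large power of two $q$, there is an explicit map $\Gamma:\Omega_q^J\to[H]$, with $q^a\le H\le C_\rho q^a$, such that $|\Gamma(\mathcal T)|\ge H^\rho$ for every $q$-tree $\mathcal T$.*

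*Proof.* Call $\rho$ attainable if the conclusion holds. The identity map attains $1/\kappa$, and every positive number below an attainable one is attainable. Suppose that the supremum $\rho_*$ of the attainable numbers is less than one. Take $\beta$ from Lemma 2.1 (3) for $\alpha=2\rho_*$, and take $\Gamma$ attaining some $\rho<\rho_*$ with $3\rho>3\rho_*-\beta/2$.

Let $p\in[H,2H]$ be prime, regard $\Gamma$ as a map into $\mathbb F_p$, and define on $\Omega_q^{3J}$
$$\tilde\Gamma(u_1u_2u_3)=\big(\Gamma(u_3),\ \Gamma(u_1)\Gamma(u_3)+\Gamma(u_2)\big)\in\mathbb F_p^2.$$
Let $\mathcal T\subseteq\Omega_q^{3J}$ be a $q$-tree, $P=\tilde\Gamma(\mathcal T)$ and $h=\lceil H^\rho\rceil$.

The prefixes $u_1$ form a $q$-tree, so we can choose $h$ of them with distinct slopes $\Gamma(u_1)$. For each, we can likewise choose $h$ continuations $u_2$ with distinct intercepts $\Gamma(u_2)$. For each of these, we can choose $h$ continuations $u_3$ with distinct values $\Gamma(u_3)$. This gives $h^2$ distinct lines, each containing at least $h$ points of $P$.

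For large $q$ we have $h^2\le p^\alpha$. Splitting $P$ into sets of at most $p^\alpha$ points gives
$$\tfrac18p^{3\rho_*-\beta/2}\le h^3\le(2|P|p^{-\alpha}+1)\,C_\alpha p^{3\rho_*-\beta}.$$
Thus $|P|\ge p^{\alpha+\beta/3}$ for large $q$. Since $q^{2a}\le p^2\le4C_\rho^2q^{2a}$, the number $\rho_*+\beta/6$ is attainable, a contradiction. $\square$

**Lemma 2.6.** *For $0<\gamma<1$ there is an integer $C_\gamma$ with the following property. For every integer $Q\ge C_\gamma$, there are at least $Q^{1/C_\gamma}$ explicit $[Q]$-labelled bases $G_t$ of a space of dimension at most $Q^{C_\gamma}$ such that*
$$\Big\|\sum_t1_B[G_t]\Big\|\le C_\gamma\qquad\text{for all }B\subseteq[Q]\text{ with }|B|\le Q^{1-\gamma}.$$

*Proof.* Use Lemma 2.5 with $\rho=1-\gamma/2$ and the least power of two $q$ with $q^a\ge Q$. Then $Q\le H\le2^aC_\rho Q$.

For $j=1,\dots,J$ in turn, take bases $E_t^{(j)}$ $(t\in[q])$ from Lemma 2.4, with $k$ equal to the product of the dimensions of the preceding $j-1$ spaces. Let $G_t$ be the tensor product of $E_t^{(1)},\dots,E_t^{(J)}$. A product vector whose factors have labels $u=u_1\cdots u_J$ receives the label $\Gamma(u)$ modulo $Q$. The dimension is at most $q^{C2^J}$, and there are $q\ge Q^{1/a}$ bases.

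Given $B$, mark the words of length $J$ whose label lies in $B$. Recursively, mark a shorter word if at least $q$ of its one-letter extensions are marked. If the empty word were marked, the words of length $J$ with all prefixes marked would form a $q$-tree. Its image under $\Gamma$ would have at most $\lceil H/Q\rceil Q^{1-\gamma}$ elements, which is less than $H^\rho$ for large $Q$. So the empty word is unmarked.

Let $\phi_j(u_1\cdots u_j)$ equal one if this word is marked and $u_1\cdots u_{j-1}$ is not, and zero otherwise. Every word with label in $B$ has a prefix on which some $\phi_j$ equals one. Also $\sum_\omega\phi_j(u\omega)\le q$ for every $u\in\Omega_q^{j-1}$. Put
$$g_{t,j}(\omega)=\sum_{u\in\Omega_q^{j-1}}\phi_j(u\omega)\bigotimes_{i<j}1_{\{u_i\}}[E_t^{(i)}].$$
Then $0\le g_{t,j}\le I$, $\sum_\omega g_{t,j}(\omega)\le qI$, and
$$1_B[G_t]\le\sum_jg_{t,j}[E_t^{(j)}]\otimes I.$$
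Applying Lemma 2.4 for each $j$ gives $\|\sum_t1_B[G_t]\|\le2J$. $\square$

The last lemma produces the small exceptional sets to which Lemma 2.6 will be applied. Its use of small-bias signs on a graph without short cycles follows [24, 25], and the graph is that of Margulis [23].

**Lemma 2.7.** *For $0<\eta\le1$ there are $C_\eta$ and $\gamma\in(0,1)$ with the following property. For $n\ge C_\eta$ and $k\ge1$, there are explicit unitary representations $\pi_w$ $(w\in[Q])$ of $F_n$, of a common dimension at most $(kn)^{C_\eta}$, where $k\le Q\le(kn)^{C_\eta}$. For every self-adjoint $T\in M_k\otimes\mathbb C[F_n]$ supported on words of length at most two, the inequality*
$$\|\pi_w(T)\|\le n^\eta\|\lambda(T)\|$$
*fails for at most $Q^{1-\gamma}$ values of $w$.*

*Proof.* Let $r$ be the least positive integer with $k\le n^{\eta r/2}$. Put $L=2r$ and $p=\lceil62/\eta\rceil$, and note that $n^L\le n^2k^{4/\eta}$.

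*Part I: the representations.* The matrix $S=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and its transpose $S'$ freely generate a group. Hence so do $g_i=S^iS'S^{-i}$, $i\in[n]$. For large $n$ we have $\|g_i^{\pm1}\|\le n^3$. It follows that no nonempty reduced word of length at most $2L$ in the $g_i$ is the identity modulo $n^{7L}$.

Consider the graph on $SL_2(\mathbb Z/n^{7L}\mathbb Z)$ with an edge $(v,i)$ joining $v$ to $g_iv$. It has $b\le n^{28L}$ vertices and no cycle of length at most $2L$. Apply Lemma 2.1 (4) to its $nb$ edges, with the least power of two $h\ge bn^{2pL+1}$. This gives $Q=h^2$ signings $\varepsilon^w$ with bias at most $n^{-2pL}$, where $k\le Q\le n^{CpL}$. Define
$$\pi_w(g_i)e_v=\varepsilon^w_{v,i}\,e_{g_iv}.$$

*Part II: a moment bound.* Let $x\in\mathbb C[F_n]$ be supported on words of length at most $L$, with coefficient norm $\|x\|_2=1$. We claim that
$$\mathbb E_w\operatorname{tr}\big(\pi_w(x)\pi_w(x)^*\big)^p\le b(C_p^L+1),\tag{5}$$
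where $C_p$ depends only on $p$.

The trace is a sum over a starting vertex and $2p$ reduced words which together describe a closed walk. Each word describes a simple path. Each term is a product of $2p$ coefficients of $x$ or $x^*$ and of the signs along the walk. The walks that use some edge an odd number of times contribute at most $bn^{-2pL}\|x\|_1^{2p}\le b$, because there are at most $n^{2L}$ words of length at most $L$.

In every other walk, each edge used belongs to at least two of the paths. Define the *pattern* of such a walk by recording:

- the lengths of the $2p$ paths;
- for each step, the exponent $\pm1$ of its letter and the set of paths containing its edge;
- for each pair of paths, whether they traverse their common edges in the same or the opposite direction.

The union of two paths has at most $2L$ edges and is therefore a forest. Their common edges thus form a subpath, so the last item is well defined and the pattern determines which steps use the same edge. There are at most
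$$(L+1)^{2p}\,2^{2pL(2p+1)}\,2^{4p^2}\le C_p^L$$
patterns.

Fix a starting vertex and a pattern. To each class of steps using the same edge, attach a variable in $[n]$, the index of its generator. The $i$-th word determines, and is determined by, the variables occurring in the $i$-th path. The modulus of its coefficient, taken to be zero on unreduced words, is thus a function of these variables with $\ell_2$ norm at most one.

Every variable occurs in at least two of these $2p$ functions. Summing over one variable at a time, by the Cauchy–Schwarz inequality and $\|\cdot\|_\infty\le\|\cdot\|_2$, bounds the sum of their products by the product of their $\ell_2$ norms. This proves (5).

*Part III: matrix coefficients.* The entries $x^{ij}$ of $T^r$ are supported on words of length at most $L$, and $\|x^{ij}\|_2\le\|\lambda(T)\|^r$. For $n\ge C_p+1$, (5) and Markov's inequality show that
$$\|\pi_w(x^{ij})\|\le n^{\eta r/2}\|x^{ij}\|_2\qquad\text{for all }i,j,$$
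except for a fraction at most $k^2n^{29L-p\eta L/2}\le n^{-L}$ of the $w$. This fraction is at most $Q^{-\gamma}$ with $\gamma=1/(Cp)$. For the remaining $w$,
$$\|\pi_w(T)\|^r=\|\pi_w(T^r)\|\le k\,n^{\eta r/2}\|\lambda(T)\|^r\le n^{\eta r}\|\lambda(T)\|^r.\qquad\square$$

## 3. A deterministic matrix Chernoff inequality

In this section, we give two operations on matrix functions and then iterate them. The first lowers the maximum of a function, and the second shrinks its domain.

### 3.1. The two reduction steps

Fix the absolute constants $C_1=4(\kappa+1)$ and $C_0=5\kappa^2C_1$.

**Lemma 3.1.** *Let $k\ge1$, and let $q\ge C$ and $|\Sigma|\le q^{C_0}$ be powers of two. There are explicit $\Sigma$-labelled bases $E_1,\dots,E_q$ of a space of dimension at most $(kq)^C$ such that*
$$\Big\|\sum_tf[E_t]\Big\|\le1+1/q$$
*for every $f:\Sigma\to M_k$ with $0\le f\le I$ and $\bar f\le q^{-2\kappa^2}I$.*

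*Proof.* *Part I.* We first prove the statement with an absolute constant in place of $1+1/q$, under the weaker assumption $\bar f\le q^{-2\kappa}I$.

Let $n=q^\kappa|\Sigma|$, denote the generators of $F_n$ by $g_{\omega,s}$ $(\omega\in\Omega_q,\ s\in\Sigma)$, and consider the self-adjoint element
$$T=\sum_\omega\sum_{s,s'}\hat f(s+s')\otimes e_se_{s'}^*\otimes g_{\omega,s}g_{\omega,s'}^{-1}.$$
For $\omega\ne\omega'$, the elements $g_{\omega,s}^{-1}g_{\omega',s}$ $(s\in\Sigma)$ are free. By (4), Lemma 2.2 and Lemma 2.1 (2),
$$\|\lambda(T)\|\le1+q^\kappa\cdot2q^{-\kappa}=3.$$

Take $\eta=1/(2\kappa+2C_0)$, the corresponding $\gamma$ from Lemma 2.7, and $C_\gamma$ from Lemma 2.6. These are absolute constants. Apply Lemma 2.7 with matrix size $k|\Sigma|q^{C_\gamma}$, padding $T$ with zeros, so that $Q\ge q^{C_\gamma}$. Put $E_\omega^w=E\big((\pi_w(g_{\omega,s}))_s\big)$. Outside a set $B$ of at most $Q^{1-\gamma}$ values of $w$,
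$$\Big\|\sum_\omega f[E_\omega^w]\Big\|=\|\pi_w(T)\|\le3\sqrt q\le q.\tag{6}$$
The set $B$ depends on $f$, but the bases do not.

Take $G_1,\dots,G_q$ from Lemma 2.6, and let $E_{t,\omega}$ be the composition of $(E_\omega^w)_w$ with $G_t$. By (3),
$$f[E_{t,\omega}]\le g_t(\omega)+I\otimes1_B[G_t],\qquad g_t(\omega)=\sum_{w\notin B}f[E_\omega^w]\otimes1_{\{w\}}[G_t].$$
By (6), the functions $g_t$ satisfy the assumptions of Lemma 2.4. Let $H_t$ be the bases given by that lemma for their matrix size, and let $E_t$ be the composition of $(E_{t,\omega})_\omega$ with $H_t$. Then
$$\Big\|\sum_tf[E_t]\Big\|\le\Big\|\sum_tg_t[H_t]\Big\|+\Big\|\sum_t1_B[G_t]\Big\|\le2+C_\gamma.$$
All dimensions involved are at most $(kq)^C$.

*Part II.* Apply Part I with $q^\kappa$ in place of $q$, and index the resulting bases $\tilde E_\omega$ by $\Omega_q$. If $\bar f\le q^{-2\kappa^2}I$, then $g(\omega)=f[\tilde E_\omega]$ satisfies $0\le g\le I$ and $\sum_\omega g(\omega)\le(2+C_\gamma)I\le qI$. Composing $(\tilde E_\omega)_\omega$ with each of the $q$ bases of Lemma 2.4 gives the bound $1+1/q$. $\square$

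**Lemma 3.2.** *Let $k\ge1$, and let $|\Sigma_1|=p\ge2$ and $|\Sigma_2|\ge p^\kappa$ be powers of two. There are explicit $(\Sigma_1\times\Sigma_2)$-labelled bases $E_u$ $(u\in\Sigma_2)$ of a space of dimension at most $4kp^7$ such that*
$$\|\mathbb E_uf[E_u]-\bar f\otimes I\|\le p^{-1}\max\|f\|$$
*for every $f:\Sigma_1\times\Sigma_2\to M_k$.*

*Proof.* Apply Lemma 2.3 with $q=p^3$, so that $|\mathbb F|^2=p^\kappa$. Choose distinct $\tau_s\in\mathbb F$ $(s\in\Sigma_1)$, and a map $u\mapsto(u_1,u_2)$ from $\Sigma_2$ onto $\mathbb F^2$ with fibers of equal size. Let $E_u$ be the basis $E\big((V_{u_1+\tau_su_2}^*)_s\big)$, with each label $\omega$ replaced by $(\omega,u)$.

Apply (4) to $f(\cdot,u)$ and average over $u$. The terms with $s=s'$ add up to $\bar f\otimes I$. For $s\ne s'$, the pair $(u_1+\tau_su_2,\,u_1+\tau_{s'}u_2)$ is uniform on $\mathbb F^2$. By Lemma 2.3, the corresponding term has norm at most $p^{-3}\max\|f\|$. There are fewer than $p^2$ such terms. $\square$

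### 3.2. The inequality

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $l\ge2$ be a power of two, $k\ge1$, $A\ge1$ and $0<\epsilon,\delta\le1/2$. There are explicit $[l]$-labelled bases $E_1,\dots,E_M$ of $\mathbb C^D$, with*
$$M\le\delta^{-C}l^\epsilon A,\qquad D\le(kl)^{\epsilon^{-C}},$$
*such that*
$$\Big\|\frac1M\sum_{t=1}^Mf[E_t]-\bar f\otimes I\Big\|\le\delta\tag{7}$$
*for every $f:[l]\to M_k$ with $0\le f\le AI$ and $\bar f\le I$.*

**Remark 1.** For $\epsilon=1/\log(2l)$ we get $M\le2\delta^{-C}A$. The factor $\log k$ of the random inequality is absent.

*Proof.* Since $f\le l\bar f$, we may assume $A\le l$. Put $A_*=\max\{C_2/\delta,\ l^{\epsilon/C_1}\}$, where $C_2$ is a large absolute constant.

We maintain a set $\Sigma$ whose size is a power of two, a number $B\ge1$, and a function of the form
$$g(s)=\frac1R\sum_{t=1}^Rf[E_{s,t}]\quad(s\in\Sigma),\qquad\text{with }0\le g\le BI.\tag{8}$$
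The bases $E_{s,t}$ and all parameters are independent of $f$. Initially $\Sigma=[l]$, $R=1$, $g=f$ and $B=A$. We repeat the following steps as long as one of them applies. By (3), both preserve the form (8).

*Step (a), used if $|\Sigma|>\max\{B,A_*\}^{C_1}$.* Let $p$ be the largest power of two with $p^{\kappa+1}\le|\Sigma|$. Then
$$p\ge\tfrac12|\Sigma|^{4/C_1}\ge|\Sigma|^{3/C_1}.$$
Write $\Sigma=\Sigma_1\times\Sigma_2$ with $|\Sigma_1|=p$. Replace $g$ by the function $u\mapsto g[E_u]$ on $\Sigma_2$ given by Lemma 3.2. The numbers $B$ and $R$ are unchanged. The new mean differs from $\bar g\otimes I$ by at most $B/p\le|\Sigma|^{-2/C_1}$.

The sizes $|\Sigma|$ at which this step is used are distinct powers of two exceeding $A_*^{C_1}$. Hence all these errors add up to at most $CA_*^{-2}\le\delta$. Step (b) will not change the mean, so $\bar g\le2I$ throughout.

*Step (b), used if $B>A_*$ and $|\Sigma|\le B^{C_1}$.* Let $q$ be the largest power of two with $2q^{2\kappa^2}\le B$. Then $B\le q^{5\kappa^2}$, so $|\Sigma|\le q^{C_0}$. Also, $q$ exceeds any prescribed constant when $C_2$ is large.

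With the bases of Lemma 3.1, replace $g$ by
$$s\longmapsto\frac1q\sum_{t=1}^qg(s+\cdot)[E_t].$$
This function has mean $\bar g\otimes I$. Lemma 3.1 applies to every $g(s+\cdot)/B$. We may therefore replace $B$ by $(1+1/q)B/q$, while $R$ becomes $qR$.

*The number of bases.* Step (b) multiplies $RB$ by $1+1/q\le1+B^{-1/(5\kappa^2)}$ and at least halves $B$. The product of these factors is bounded by an absolute constant, so $R\le RB\le CA$ at all times.

When neither step applies, $B\le A_*$ and $|\Sigma|\le A_*^{C_1}$. We then output all the bases $E_{s,t}$. The average of $f[E_{s,t}]$ over them is $\bar g$, which proves (7). Their number is
$$M=R|\Sigma|\le CAA_*^{C_1}\le\delta^{-C}l^\eps'A\big|_{\epsilon'=\epsilon}=\delta^{-C}l^{\epsilon}A.$$

*The dimension.* Step (a) multiplies $\log|\Sigma|$ by at most $1-3/C_1$. Step (b) replaces $B$ by at most $B/\sqrt q$, and so multiplies $\log B$ by at most $1-1/(10\kappa^2)$. Both logarithms start at or below $\log l$, and each is reduced only while it exceeds $(\epsilon/C_1)\log l$. There are thus at most $C\log(1/\epsilon)$ steps.

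Let $\tilde k$ be the current matrix size. Since $p,q\le l$, each step replaces $\tilde kl$ by at most $(\tilde kl)^C$. This gives the bound on $D$. All the ingredients are explicit, and the proof is complete. $\square$

## 4. Sensing matrices and recovery via BOMP and BOMMP

### 4.1. The explicit matrices

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $l\ge2$, $A\ge1$, $0<\epsilon,\delta\le1/2$ and $d\ge l^{\epsilon^{-C}}$. There is an explicit matrix*
$$\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_l),\qquad\Psi_i\in\mathbb R^{m_i\times d},\qquad\sum_im_i\le\delta^{-C}l^\epsilon Ad,$$
*which satisfies (2) for every $x\in\mathbb R^{l\times d}$ whose columns lie in an $A$-flat subspace.*

*Proof.* Let $l_0\in[l,2l)$ be a power of two. Apply Theorem 3.3 with $l_0$ labels, $k=l_0$ and the bound $2A$. By the assumption on $d$, we have $D\le d$. Tensor each basis with the standard basis of $\mathbb C^{\lceil d/D\rceil}$, keeping the labels. Then (7) holds for bases $E_t$ of $\mathbb C^{d_0}$, where $d\le d_0\le2d$.

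Pad $x$ with zeros to size $l_0\times d_0$. For every $t$ and every $v\in E_t$, measure the real and imaginary parts of
$$\sqrt{l_0/M}\;v^*x[s(v)].$$
Each measurement involves a single block, and there are at most $4Md$ of them. This defines $\Psi$.

Write the padded signal as $x=Uz$, where the columns of $U$ form an orthonormal basis of the flat subspace. Let $u_s'$ be the rows of $U$, and put $f(s)=l_0u_su_s'$. Then $0\le f\le2AI$ and $\bar f=I$. Regarding $z$ as a vector, we have $\|z\|_2=\|x\|_2$ and
$$\|\Psi x\|_2^2=\frac1M\sum_t\langle z,f[E_t]z\rangle.$$
The conclusion follows from (7), applied to $f$ padded with zeros to size $l_0$. $\square$

An orthogonal $l\times l$ matrix $O$ has coherence at most $\mu$ if $O_{ij}^2\le\mu/l$ for all $i,j$. Any $K$ of its columns span a $\mu K$-flat subspace, which gives the following.

**Corollary 1.** *Under the assumptions of Theorem 4.1, take $A=\mu K$. For every orthogonal $O$ of coherence at most $\mu$, the matrix $\Phi=\Psi(O\otimes I_d)$ satisfies $\delta_K\le\delta$, and $\theta_{K_1,K_2}\le\delta$ whenever $K_1+K_2\le K$. The matrix $\Psi$ does not depend on $O$.*

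Without the block diagonal requirement, incoherence is not needed.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $l\ge2$, $1\le K\le l$, $0<\epsilon,\delta\le1/2$ and $d\ge l^{\epsilon^{-C}}$. There is an explicit $\Phi\in\mathbb R^{m\times ld}$, with*
$$m\le\delta^{-C}l^\epsilon Kd,$$
*which satisfies (2) for every $x\in\mathbb R^{l\times d}$ of rank at most $K$.*

**Remark 2.** Injectivity on the signals with a fixed block support forces $m\ge Kd$. Hence, for $\epsilon=1/\log(2l)$ and fixed $\delta$, the order in Theorem 4.2 is optimal. The same holds in Theorem 4.1 for $A\le l$, since $A$-flat subspaces of dimension $\lfloor A\rfloor$ exist.

For Corollary 1, suppose that $l$, $\mu$ and $K$ are powers of two with $\mu K\le l$. A direct sum of $\mu$ normalized Hadamard matrices has coherence $\mu$. Each of the corresponding $\mu$ groups of sensors must be injective on a space of dimension $Kd$. So any block diagonal $\Psi$ needs $\mu Kd$ rows.

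*Proof.* After padding with zeros, we may assume that $l$ is a power of two and $d=ld_0$. Write $x=(X_1,\dots,X_{d_0})$ with $X_j\in\mathbb R^{l\times l}$.

The $l^2$ orthogonal matrices defined by $W_{a,b}e_s=(-1)^{b\cdot s}e_{s+a}$ are mutually orthogonal for the trace inner product. Hence
$$Z_{(a,b),j}=l^{-1/2}\operatorname{tr}(W_{a,b}'X_j)$$
defines an isometry $x\mapsto Z\in\mathbb R^{l^2\times d_0}$.

Let $V$ be the column space of $x$. All the $X_j$ belong to the range of the orthogonal projection $Y\mapsto P_VY$. Moreover,
$$\|l^{-1/2}P_VW_{a,b}\|_F^2=\frac{\dim V}{l}\le\frac{Kl}{l^2}.$$
Thus the columns of $Z$ lie in a $Kl$-flat subspace of $\mathbb R^{l^2}$. Apply Theorem 4.1 to $Z$, with $l^2$ blocks, $A=Kl$ and $\epsilon/2$. Its assumption on $d_0$ holds when the present $C$ is large. The number of rows is at most $\delta^{-C}l^\epsilon Kld_0$. $\square$

### 4.2. Exact and stable recovery

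The BOMMP algorithm starts from $\Gamma^0=\emptyset$ and $x^0=0$. Given $r^j=y-\Phi x^j$, it adds to $\Gamma^j$ the $N$ indices with the largest $\|\Phi[i]'r^j\|_2$, where $\Phi[i]$ is the $i$-th column block of $\Phi$. It then takes $x^{j+1}$ to be the least squares solution on the enlarged set $\Gamma^{j+1}$. The BOMP algorithm is the case $N=1$.

Guarantees with $O(K)$ iterations and a constant RIC are due to Zhang [31]; see [28] for $N>1$. For completeness we prove a block version.

**Theorem 4.3.** *Suppose that $\delta_{(5N+1)K}\le1/9$. For every block $K$-sparse $x$ and every $e$ in (1),*
$$\|x^{5K}-x\|_2\le3\|e\|_2.$$
*For $d\ge l^{\epsilon^{-C}}$, this applies to the matrices of Corollary 1 with $m\le C\mu l^\epsilon NKd$, and to those of Theorem 4.2 with $m\le Cl^\epsilon NKd$.*

*Proof.* Let $T$ be the block support of $x$, which we may assume is nonempty. Put
$$\xi_i=\|x[i]\|_2,\qquad c_j=\max_i\|\Phi[i]'r^j\|_2,\qquad\Delta_j=\|r^j\|_2^2-\|e\|_2^2.$$
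Since the best block is among those selected, $\Delta_j-\Delta_{j+1}\ge\frac9{10}c_j^2$.

We have $e=r^j-\Phi(x-x^j)$, and $\Phi'r^j$ vanishes on $\Gamma^j$. Therefore, for $j\le5K$,
$$\Delta_j=2\langle\Phi'r^j,x-x^j\rangle-\|\Phi(x-x^j)\|_2^2\le F(c_j),\qquad F(u)=\sum_{i\in T}\big(2u\xi_i-\tfrac89\xi_i^2\big)_+.$$
The function $F$ is strictly increasing where it is positive. Let $G$ be its inverse on $(0,\infty)$.

Suppose that $\Delta_{5K}>0$. Then $c_j\ge G(t)$ for $t\in[\Delta_{j+1},\Delta_j]$ and $j<5K$. Hence
$$5K\le\frac{10}9\sum_{j<5K}\frac{\Delta_j-\Delta_{j+1}}{c_j^2}<\frac{10}9\int_0^\infty\frac{dt}{G(t)^2}=\frac{10}9\sum_{i\in T}\int_{4\xi_i/9}^\infty\frac{2\xi_i}{u^2}\,du=5|T|,$$
a contradiction. So $\|r^{5K}\|_2\le\|e\|_2$, and therefore $\|\Phi(x^{5K}-x)\|_2\le2\|e\|_2$. The lower bound in (2) gives the result. $\square$

## 5. Discussion

The extra iterations in Theorem 4.3 allow us to avoid the condition $\delta_K+\sqrt K\theta_{K,1}<1$ of [9], which requires many more rows. Indeed, suppose that this condition holds and that each block has orthonormal columns. Summing $\|\Phi[i]'\Phi[j]\|_F^2$ over any $K$ indices $j\ne i$ gives at most $d\,\theta_{K,1}^2<d/K$. By averaging,
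$$(ld)^2/m\le\|\Phi'\Phi\|_F^2\le ld+l^2d/K^2,$$
so $m\ge\frac12d\min\{l,K^2\}$.

Theorem 3.3 differs from earlier derandomizations of matrix concentration in that it neither uses random bits nor looks at $f$. The algorithms of [3, 29] take the matrices as input. The samplers of [30] do not, but they use random bits and succeed with high probability for each fixed $f$. Here the auxiliary space supplies the randomness.

The idea of combining uncertainty relations with tools from randomness extraction comes from Indyk [20] and from Fawzi, Hayden and Sen [14]. Lemma 3.2 is a form of quantum-to-classical extractor in the sense of [4]. The main new step is Lemma 3.1, in which $q$ bases lower the maximum by the factor $q/(1+1/q)$. This almost lossless rate is what makes $M$ linear in $A$.

Our results are restricted to long blocks. The exponents produced by Lemmas 2.5 and 2.6 are very large, so the construction is not practical as it stands, and the dependence on $\delta$ is not optimized. Some restriction on $d$ is necessary in Theorem 4.1. If $A\ge2$, more than half of the $m_i$ must be nonzero, which forces $d\ge\delta^Cl^{1-\epsilon}/(2A)$.

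In particular, we do not improve on [22] for $d=1$. Theorem 4.2 also does not cover square matrices, for which Hrubeš [19] constructed an exact isometry of subquadratic size in real rank one. We do not know whether the factor $l^\epsilon$ in Theorem 3.3 can be removed while keeping $D$ polynomial in $kl$.
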